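# A Short Proof and a Sign Correction for the Limit Theorem for Functional Convex Averages

Claude

*Autonomous unpublished manuscript*

**Short title.** Limit Theorem for Convex Averages.

## Abstract

The functional convex average of a sample of time-warped curves is the mean amplitude function composed with the inverse of the mean time transformation. Liu and Müller (2004) stated a Gaussian functional limit theorem for this average. Their setting has i.i.d. curves with finite variances, centered time and amplitude processes that are Lipschitz in mean square, and continuously differentiable mean functions, with the slope of the mean time transformation bounded away from zero.

We give a short, self-contained proof under these assumptions, working with the continuous versions of the processes. A single random Hölder constant, bounded by the Cauchy–Schwarz inequality and Fatou's lemma, provides tightness and also controls the remainder in one application of the mean value theorem. No chaining, expansion of an inverse function, random change of time lemma or functional delta method is needed. The assumptions on the mean functions can be weakened to continuous differentiability of the target curve alone. The limit we obtain differs in one sign from the limit in the Liu–Müller manuscript, and an example shows that the correction is necessary.

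**Key words:** Curve registration, functional data analysis, Hölder continuity, tightness, time warping, weak convergence.

## 1. Introduction

When subjects pass through the same events at different speeds, pointwise averaging of their trajectories blurs the features that they share. Registration methods, such as those of Kneip and Gasser (1992) and Ramsay and Li (1998), therefore align the curves first. In the model of Liu and Müller (2004), henceforth LM, each curve is generated by a random time transformation $X$ and a random amplitude function $Y$. The two components are averaged separately and then recombined into $\bar Y_n\circ\bar X_n^{-1}$. The main result of LM, their Theorem 4.3, is a functional limit theorem for this estimator. Limit theorems for related warping models were obtained by Dupuy, Loubes and Maza (2011) and by Chakraborty and Panaretos (2021).

We know of two routes to the theorem. LM derive a central limit theorem for $\bar X_n$ and $\bar Y_n$ from a moment criterion for tightness. They then obtain a rate for $\bar X_n^{-1}$ from an auxiliary lemma stated without proof, apply a random change of time lemma twice, and expand both $\mu_Y$ and $\mu_X^{-1}$, where $\mu_X=EX$ and $\mu_Y=EY$.

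The second route, the simplest previously available to our knowledge, is the functional delta method. It combines a central limit theorem in $C[0,1]$ (see Hahn 1977) with Hadamard differentiability of inversion and of composition (van der Vaart and Wellner 2023, Section 3.10). Beare and Kaji (2026) treat the analogous P–P process in this way. The argument is brief only because its work is done in the cited results. Both routes pass through a first-order expansion of $\bar X_n^{-1}$, and both customarily take tightness from a criterion proved by chaining.

Neither step is necessary. The increment condition of LM has exponent two, and for this exponent a Hölder bound follows from the Cauchy–Schwarz inequality on a single fine grid. Furthermore, the estimator passes through the points $(\bar X_n(t),\bar Y_n(t))$. Its error at such a point is given exactly by the mean value theorem, applied to the target curve itself. The Hölder bound then disposes of the remainder.

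Both devices have classical origins. The grid sums are those of Riesz (1910), and path energies were used to prove tightness by Lisini (2007). For the related Sobolev approach to Kolmogorov's criterion, see Andreev and Lang (2014). Exact identities for one empirical function composed with the inverse of another go back to Pyke and Shorack (1968), and Vervaat (1972) and Doss and Gill (1992) handle inverse processes by substitution. Our contribution is to combine these ideas so that one moment bound carries the whole proof.

The theorem cannot be proved exactly as LM print it, because the time component enters the limit with a minus sign, where they have a plus sign. We prove the corrected statement under all of their assumptions, and this gives the printed statement in every case in which it is true. Our references to LM are to the manuscript dated December 31, 2003, which we have not compared with the journal version.

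Section 2 sets out the model and the assumptions. Section 3 contains the example that decides the sign. The results are stated in section 4 and discussed in section 5, and the Appendix gives complete proofs.

## 2. Time Synchronization Model and Assumptions

**2.1 Functional Convex Means and Averages.** Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a bivariate process $(X,Y)$ on $[0,1]$. Each path of $X$ is an increasing bijection of $[0,1]$ onto $[0,T]$, and hence continuous. The observed curves are $\tilde Y_i=Y_i\circ X_i^{-1}$. In LM, a given synchronizing map recovers $(X_i,Y_i)$ from $\tilde Y_i$. Its form plays no role here.

As in LM, weak convergence, written $\Rightarrow$, refers to continuous functions under the supremum norm $\|\cdot\|$. We accordingly take the paths of $Y$ to be continuous. This only selects a version of $Y$, since the assumptions below guarantee that one exists (Remark A.1).

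Write $\mu_X(t)=EX(t)$ and $\mu_Y(t)=EY(t)$, and let $\bar X_n,\bar Y_n$ be the sample means. Both $\bar X_n$ and $\mu_X$ are strictly increasing and continuous, the latter by bounded convergence, and both map $[0,1]$ onto $[0,T]$. The functional convex mean and the functional convex average are therefore well defined by

$$m=\mu_Y\circ\mu_X^{-1},\qquad \hat m_n=\bar Y_n\circ\bar X_n^{-1}.\tag{1}$$

In the notation of LM these are $E_\oplus\tilde Y$ and $\bar{\tilde Y}_\oplus$. The estimator has continuous paths, and it is measurable because $\{\bar X_n^{-1}(x)\le t\}=\{\bar X_n(t)\ge x\}$.

**2.2 Assumptions.** The conditions of LM are the following.

**(H1)** For some $C_0>0$ and all $s,t\in[0,1]$, both $\operatorname{var}\{X(t)-X(s)\}$ and $\operatorname{var}\{Y(t)-Y(s)\}$ are at most $C_0(t-s)^2$.

**(H2)** The means $\mu_X,\mu_Y$ are continuously differentiable, and $\mu_X'\ge\delta$ for some $\delta>0$.

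**(H3)** The variances of $X(t)$ and $Y(t)$ are bounded in $t$.

In place of the last two we need only:

**(H2′)** The target $m$ is continuously differentiable on $[0,T]$.

**(H3′)** $\operatorname{var}Y(0)<\infty$.

Clearly (H3) implies (H3′). By the chain rule, (H2) implies (H2′), with

$$m'=\frac{\mu_Y'\circ\mu_X^{-1}}{\mu_X'\circ\mu_X^{-1}}.\tag{2}$$

Under (H2′), the mean $\mu_Y=m\circ\mu_X$ is continuous. Under (H1) and (H3′), all variances are finite. Let $G=(G_X,G_Y)$ denote a centered Gaussian process with the same covariance structure as $(X,Y)$, and put

$$\gamma_{XX}(s,t)=\operatorname{cov}(X(s),X(t)),\quad \gamma_{XY}(s,t)=\operatorname{cov}(X(s),Y(t)),\quad \gamma_{YY}(s,t)=\operatorname{cov}(Y(s),Y(t)).$$

## 3. An Example and the Sign of the Limit

In view of (2), the limit of $\sqrt n(\hat m_n-m)$ stated in LM is

$$\Xi^+=G_Y\circ\mu_X^{-1}+m'\cdot(G_X\circ\mu_X^{-1}).\tag{3}$$

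To test it, take $T=1$, let $U$ be uniform on $[-1/4,1/4]$, and set

$$X(t)=t+2Ut(1-t),\qquad Y(t)=X(t)-U.\tag{4}$$

Then $X'\ge1/2$ and $\mu_X(t)=\mu_Y(t)=t$, and (H1)–(H3) hold. The observed curve is $\tilde Y(x)=x-U$. It determines $U$ and hence $X$, as the model of LM requires.

Since $\bar Y_n=\bar X_n-\bar U_n$, we have $\hat m_n(x)=x-\bar U_n$ and $m(x)=x$. Thus $\sqrt n(\hat m_n-m)$ converges weakly to the constant function $-N$, where $N$ is normal with mean zero and variance $1/48$. On the other hand, we may take $G_X(t)=2t(1-t)N$ and $G_Y=G_X-N$, which gives

$$\Xi^+(x)=-(1-2x)^2N.$$

This vanishes at $x=1/2$, so (3) is not the limit. A normal confidence interval at $x=1/2$ that is based on a consistent estimate of $\operatorname{var}\Xi^+(1/2)$ has coverage tending to zero. Reversing the sign in (3) gives the correct limit $G_Y-G_X=-N$.

The sign is lost in display (45) of LM. That display requires the limit of $\sqrt n\{\mu_X(\bar X_n^{-1}(x))-x\}$, whereas their (44) gives the limit of its negative.

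## 4. Asymptotics for Functional Convex Averages

**4.1 A Hölder Bound and a Linearization.** Define

$$A_n=\sqrt n(\bar X_n-\mu_X),\qquad B_n=\sqrt n(\bar Y_n-\mu_Y),\qquad W_n=(A_n,B_n).$$

For $w\in C([0,1],\mathbb R^2)$, with $|\cdot|$ the Euclidean norm, let

$$H(w)=|w(0)|+\sup_{s\ne t}\frac{|w(t)-w(s)|}{|t-s|^{1/2}},$$

and write $H_n=H(W_n)$. Then, for all $s,t\in[0,1]$,

$$|W_n(t)|\le H_n,\qquad |W_n(t)-W_n(s)|\le H_n|t-s|^{1/2}.\tag{5}$$

**Lemma 4.1** *Assume (H1), (H2′) and (H3′). For every $n$,*

$$EH_n^2\le K:=2\operatorname{var}Y(0)+4C_0.\tag{6}$$

*Moreover, $G$ has a continuous version, and $W_n\Rightarrow G$ in $C([0,1],\mathbb R^2)$.*

The second lemma involves no probability. Let $\omega(f,h)=\sup_{|u-v|\le h}|f(u)-f(v)|$, and define

$$L_n=B_n\circ\mu_X^{-1}-m'\cdot(A_n\circ\mu_X^{-1}),\qquad r(h)=(1+\|m'\|)\,\omega(\mu_X^{-1},h)^{1/2}+\omega(m',h).$$

The function $r$ is nonrandom and nondecreasing. By uniform continuity of $\mu_X^{-1}$ and $m'$, it tends to zero as $h\to0$.

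**Lemma 4.2** *Assume (H2′). For every $n$ and every realization with $H_n<\infty$,*

$$\|\sqrt n(\hat m_n-m)-L_n\|\le H_n\,r(H_n/\sqrt n).\tag{7}$$

**4.2 The Functional Limit Theorem.** Together the two lemmas give the main result.

**Theorem 4.1** *In the model of section 2.1, assume (H1), (H2′) and (H3′), as is the case under (H1)–(H3). Then*

$$\sqrt n(\hat m_n-m)\Rightarrow\Xi=G_Y\circ\mu_X^{-1}-m'\cdot(G_X\circ\mu_X^{-1})\quad\text{in }C[0,T].\tag{8}$$

*Under (H2), the coefficient $m'$ is the ratio in (2).*

The limit is a continuous centered Gaussian process. With $s_j=\mu_X^{-1}(x_j)$, its covariance is

$$\begin{aligned}\operatorname{cov}(\Xi(x_1),\Xi(x_2))={}&\gamma_{YY}(s_1,s_2)+m'(x_1)m'(x_2)\gamma_{XX}(s_1,s_2)\\&-\{m'(x_1)\gamma_{XY}(s_1,s_2)+m'(x_2)\gamma_{XY}(s_2,s_1)\}.\end{aligned}\tag{9}$$

The covariance of $\Xi^+$ differs only in the sign before the braces. Hence, under (H1)–(H3), the statement printed in LM holds if and only if the expression in braces vanishes identically. This is so, for instance, when $X$ and $Y$ are uncorrelated.

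**Corollary 4.1** *Let the assumptions of Theorem 4.1 hold.*

*(a) $\|\hat m_n-m\|=O_p(n^{-1/2})$.*

*(b) If $\operatorname{var}\Xi(x)>0$ and $\hat\sigma_n^2(x)$ is consistent for it, then the interval $\hat m_n(x)\pm z_{1-\alpha/2}\,\hat\sigma_n(x)/\sqrt n$ covers $m(x)$ with probability tending to $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.*

*(c) If in addition (H2) holds and $m'$ is Hölder continuous of order $1/2$, then $\|\sqrt n(\hat m_n-m)-L_n\|=O_p(n^{-1/4})$.*

For use in (b), the middle term of the variance estimator (35) of LM must be given a minus sign.

## 5. Discussion and Conclusions

Beyond elementary analysis, the proof uses only the multivariate central limit theorem and the basic facts on weak convergence listed in the Appendix. The bound (6) serves three purposes. It makes $W_n$ tight, it keeps $\bar X_n^{-1}$ close to $\mu_X^{-1}$, and it bounds the effect of replacing one by the other as the argument of $W_n$.

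The expansion of $\bar X_n^{-1}$ is absent from the proof, and it can even fail under the assumptions of Theorem 4.1. Replace $t$ in (4) by $g(t)=\{1+(2t-1)^3\}/2$. Then $m$ and $\hat m_n$ are unchanged, and (H1), (H2′) and (H3′) still hold. However, $u_n=g(\bar X_n^{-1}(1/2))$ satisfies $2u_n-1=-4\bar U_nu_n(1-u_n)$ and tends to $1/2$. Thus $\bar X_n^{-1}(1/2)-1/2=(2u_n-1)^{1/3}/2$ has exact order $n^{-1/6}$ in probability, while the convex average still converges at rate $n^{-1/2}$.

The brevity of the tightness argument depends on the exponent two in (H1). With $|t-s|^\beta$, $1<\beta<2$, in place of $(t-s)^2$, the grid sums in the Appendix need not have bounded expectations, and a finer argument is required. Like LM, we also assume that the synchronized pairs are independent and fully observed. Registration methods that estimate each warp from the whole sample are not covered.

## APPENDIX

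We use the following standard facts (Billingsley 1968). A tight sequence of laws on a metric space has a weakly convergent subsequence (Prokhorov's theorem). A Borel law on $C([0,1],\mathbb R^2)$ is determined by its finite-dimensional distributions. Continuous maps preserve weak convergence. If $V_n\Rightarrow V$ in $C[0,T]$ and $\|V_n^*-V_n\|\to0$ in probability, then $V_n^*\Rightarrow V$ (Slutsky's lemma).

**Proof of Lemma 4.1.** Variances of independent summands add, so (H1) gives $E|W_n(t)-W_n(s)|^2\le2C_0(t-s)^2$. For fixed $n$, the grid sums

$$Q_k=2^k\sum_{j=1}^{2^k}\big|W_n(j2^{-k})-W_n((j-1)2^{-k})\big|^2$$

therefore satisfy $EQ_k\le2C_0$. By Fatou's lemma, $Q=\liminf_kQ_k$ satisfies $EQ\le2C_0$.

Let $s<t$ be dyadic rationals. For all large $k$, the difference $W_n(t)-W_n(s)$ is a sum of $2^k(t-s)$ of the increments in $Q_k$. The Cauchy–Schwarz inequality bounds its squared norm by $(t-s)Q_k$. Hence

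$$|W_n(t)-W_n(s)|^2\le(t-s)\,Q,\tag{10}$$

and by continuity this extends to all $s<t$. Thus $H_n^2\le2|W_n(0)|^2+2Q$. Since $A_n(0)=0$, we have $E|W_n(0)|^2=\operatorname{var}Y(0)$, and (6) follows.

The set $\{w:H(w)\le M\}$ is closed, bounded and equicontinuous, and so compact by the Arzelà–Ascoli theorem. By (6) and Markov's inequality, $W_n$ lies outside it with probability at most $K/M^2$. Every subsequence of $(W_n)$ therefore has a further subsequence that converges weakly. By the multivariate central limit theorem, each such limit has the finite-dimensional distributions of $G$. All these limits thus have the same law, that of a continuous version of $G$, and $W_n\Rightarrow G$. ∎

**Proof of Lemma 4.2.** Fix $x\in[0,T]$, and put $t=\bar X_n^{-1}(x)$ and $s=\mu_X^{-1}(x)$. Then

$$\mu_X(t)-x=-A_n(t)/\sqrt n.\tag{11}$$

Since $\hat m_n(x)=\bar Y_n(t)$ and $\mu_Y(t)=m(\mu_X(t))$, the mean value theorem gives

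$$\sqrt n\{\hat m_n(x)-m(x)\}=B_n(t)+\sqrt n\{m(\mu_X(t))-m(x)\}=B_n(t)-m'(\xi)A_n(t)$$

for some $\xi$ between $x$ and $\mu_X(t)$. Subtracting $L_n(x)=B_n(s)-m'(x)A_n(s)$ leaves

$$\{B_n(t)-B_n(s)\}-m'(x)\{A_n(t)-A_n(s)\}-\{m'(\xi)-m'(x)\}A_n(t).\tag{12}$$

Let $h=H_n/\sqrt n$. By (11) and (5), $|\mu_X(t)-x|\le h$. Consequently $|\xi-x|\le h$ and $|t-s|\le\omega(\mu_X^{-1},h)$. Applying (5) to each term bounds (12) in absolute value by $H_nr(h)$, which does not depend on $x$. ∎

**Proof of Theorem 4.1.** The process $L_n$ is the image of $W_n$ under the bounded linear map $(a,b)\mapsto b\circ\mu_X^{-1}-m'\cdot(a\circ\mu_X^{-1})$, so Lemma 4.1 gives $L_n\Rightarrow\Xi$. By (6) and (7), for every $M>0$,

$$P\big\{\|\sqrt n(\hat m_n-m)-L_n\|>M\,r(M/\sqrt n)\big\}\le K/M^2.$$

For each fixed $M$ we have $M\,r(M/\sqrt n)\to0$. Since $M$ is arbitrary, the norm tends to zero in probability, and Slutsky's lemma yields (8). ∎

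**Proof of Corollary 4.1.** Parts (a) and (b) follow from (8) on applying the continuous maps $f\mapsto\|f\|$ and $f\mapsto f(x)$, together with the scalar Slutsky lemma for (b). In (c) we have $\omega(\mu_X^{-1},h)\le h/\delta$, so $r(h)\le c\,h^{1/2}$ for a constant $c$. The right side of (7) is then at most $c\,H_n^{3/2}n^{-1/4}$, which is $O_p(n^{-1/4})$ by (6). ∎

**Remark A.1** The derivation of (10) at dyadic points does not use path continuity. Applied to $Y-\mu_Y$, it shows under (H1) that almost every path is uniformly continuous on the dyadic rationals, and so extends continuously from them to $[0,1]$. By (H1) again, the extension equals $Y(t)-\mu_Y(t)$ almost surely for each $t$. Since $\mu_Y$ is continuous under (H2′), $Y$ has a continuous version. If $Y$ is jointly measurable, Fubini's theorem shows that this version is almost surely the same element of $L^2[0,1]$ as $Y$.
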